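# FINDING THE OPTIMUM RELAXED SCHEDULE OF $n$ TASKS ON $m$ UNRELATED PROCESSORS IN $O(mn\log m+m^{O(1)})$ EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear programming relaxation of the problem of scheduling $n$ independent tasks on $m$ unrelated processors is considered. Numata proved that its optimum is generated by a point $\vec\alpha$ of the unit simplex whose cones divide the load evenly, and he left open the direct search for this point for general $m$. We show that, for positive rational processing times, the point and the partition can be found exactly by a Las Vegas algorithm in $O(mn\log m+m^C)$ expected arithmetic operations, where $C$ is a large absolute constant. The bound does not depend on the magnitudes of the data. It is linear in $n$, and for $n\ge m^C$ it is within a factor $O(\log m)$ of the number of input entries. The recent strongly polynomial algorithm for linear programming is used on small subproblems.

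## 1. Introduction

Let $n$ tasks and $m\ge2$ processors be given, and let task $i$ take time $\mu_{ij}>0$ on processor $j$. Minimizing the maximum completion time is NP-hard. The approximate algorithms of Potts [12] and of Lenstra, Shmoys and Tardos [6] therefore begin with a relaxation in which tasks may be divided.

Numata [9] described the optimum of this relaxation geometrically. Tasks are mapped into the unit simplex, and a point $\vec\alpha$ divides the simplex into $m$ cones, one for each processor. His Theorem 1 says that some $\vec\alpha$ makes the loads even, and his Theorem 2 says that the resulting partition is optimum. He reported an $O(n)$ search for $m=2$ and an approximate $O(n\log n)$ search for $m=3$, and he left general $m$ to later work.

For fixed $m$, Megiddo's multidimensional search [8], as extended by Zemel [14], gives time $O(n)$ with a constant at least exponential in $m$. The near-linear algorithm of Cslovjecsek et al. [3] is also exponential in $m$. A proposed schedule length can be tested by the strongly polynomial generalized flow algorithm of Olver and Végh [10]. The interior point method of Jiang et al. [5] is faster, but it is approximate and its cost depends on the magnitudes of the data. Linear programming itself was recently shown to be strongly polynomial by OpenAI, and the bound was improved by Li, Tang and Fang [7]. Applied directly to the relaxation, which has $n+m$ constraints, these bounds have high degree in $n$.

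The closest algorithms concern the transportation problem with $n$ sources and $m$ sinks, which is the additive analogue of our problem. Brenner [1] obtained $O(nm^2(\log n+m\log m))$. Tokuyama and Nakano [13] obtained expected time $O(mn)$ for $n$ large relative to $m$, provided that the supplies are within a polynomial factor of each other. In our problem the weight of a task depends on the unknown point, and it may lie at any scale.

In this paper we strengthen Numata's existence theorem to a construction in $O(mn\log m+m^C)$ expected operations, with no restriction on the ratios of the data. Section 2 restates his result in terms of prices, section 3 gives our theorems, and section 4 proves them. Applications are given in section 5.

Several tools are borrowed. Fixing assignments as a scale parameter changes follows Orlin [11] and Olver and Végh [10]. Sampling to locate a dividing point is from [13]. The reweighting in Lemmas 3 and A3 is Clarkson's [2], Lemma A2 is a variant of Megiddo's search, and Lemma 1 refines Numata's cycle argument. The new part is the way a task is examined when it first becomes significant and is assigned by a guessed point. Two searches ensure that only polynomially many (in $m$) guesses and steps fail, and that each failure disturbs few tasks.

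## 2. Preliminaries

The relaxed problem is

$$
\text{minimize } y\quad\text{subject to}\quad L_j(x)=\sum_i\mu_{ij}x_{ij}\le y,\quad \sum_jx_{ij}=1,\quad x\ge0. \tag{2.1}
$$

A partition $x$ is *even* if all loads $L_j(x)$ are equal. A task is *split* if it has two or more positive entries. For a *price vector* $p>0$ put

$$
w_i(p)=\min_j\mu_{ij}p_j,\qquad f(p)=\sum_iw_i(p),\qquad |p|=\sum_jp_j,\qquad \rho^i_{jk}=\mu_{ik}/\mu_{ij}.
$$

A processor attaining $w_i(p)$ is *best* for $i$ at $p$. Thus $j$ is best if and only if $p_j/p_k\le\rho^i_{jk}$ for all $k$. We say that $x$ *fits* $p$ if $x_{ij}>0$ only for best processors. This is the same as being $\vec\alpha$-simple in the sense of [9], with $\alpha_j$ proportional to $1/p_j$.

We use the following two results.

**Theorem A** (Numata [9], Theorems 1, 2 and section 4.1). *There is a price vector $\xi^*$ such that every optimum solution of (2.1) is even and fits $\xi^*$. Conversely, an even partition that fits some price vector is optimum.*

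**Theorem B** ([7], Theorem 1). *A rational linear program can be solved exactly in a number of arithmetic operations polynomial in the numbers of variables and constraints, on numbers of polynomial length.*

Let $x^*$ be an optimum solution and $y^*$ the optimum value. Then $f(p)\le\sum_jp_jL_j(x^*)=y^*|p|$, with equality at $\xi^*$. Hence

$$
\operatorname{gap}_y(p)=y|p|-f(p)
$$

is nonnegative whenever $y\ge y^*$.

Rationals are given as pairs of integers. Arithmetic operations, comparisons, memory accesses and draws of a uniform integer from a range of polynomial size each count as one operation.

## 3. Definitions and Theorems

An instance is *generic* if the entries of each column of $(\mu_{ij})$ are distinct and

$$
\prod_{s=1}^q\mu_{i_sj_s}\ne\prod_{s=1}^q\mu_{i_{s+1}j_s}\qquad(i_{q+1}=i_1)
$$

for any $q\ge2$ distinct tasks and $q$ distinct processors. In a generic instance the best pairs $(i,j)$ at any $p$ form a forest. So at most $m-1$ tasks are *tied*, that is, have several best processors. Moreover, for $j\ne k$ the ratios $\rho^i_{jk}$ are distinct.

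**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. For any positive rational $(\mu_{ij})$ it returns a point $\vec\alpha$ and an $\vec\alpha$-simple, even partition, which is an optimum vertex of (2.1). The answer is always correct. The expected number of operations is $O(mn\log m+m^C)$, and all numbers have length polynomial in the input length.*

**Theorem 2.** *There is an absolute constant $C_1$ for which the following holds. A generic rational instance has a unique optimum $x^*$. If $n\ge m^{C_1}$, then with probability at least $1/2$ one can find in $O(mn\log m)$ operations, for all but at most $m-1$ tasks, a processor that receives the whole task in $x^*$.*

Theorem 2 is the main step. Theorem 1 follows from it by a perturbation.

## 4. Proofs

Until section 4.6 the instance is generic, and it is scaled so that $1\le\mu_{ij}\le2U$ for a known $U$. Put

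$$
G=2m^3,\qquad E=5m^4,\qquad \Lambda=20m^2E .
$$

### 4.1 Three lemmas

**Lemma 1.** *Let $\xi>0$. Suppose that, in a partition $x$, each task is either assigned as in $x^*$ or assigned only to its best processors at $\xi$. Then*

$$
\sum_iw_i(\xi)\sum_j(x_{ij}-x^*_{ij})^+\le m\sum_j\xi_j\,(y^*-L_j(x))^+ .
$$

*In particular $x^*$ is unique.*

**proof of Lemma 1:** Change $x$ into $x^*$ by shifting fractions of each task $i$ from processors $j$ with $x_{ij}>x^*_{ij}$ to processors $k$ with $x_{ik}<x^*_{ik}$. For every shift,

$$
\xi_j/\xi_k\le\rho^i_{jk}\le\xi^*_j/\xi^*_k .
$$

Suppose that the shifts form a directed cycle on the processors. Multiplying around it shows that all these inequalities are equalities, so all pairs involved are best at $\xi^*$. Orient a pair $(i,j)$ towards the task if $x_{ij}>x^*_{ij}$ and towards the processor otherwise. We get a directed closed walk in an oriented forest, which is impossible.

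So the processors can be ordered with all shifts going forward. Let $J$ be a final segment of this order. No shift leaves $J$. A shift inside $J$ does not decrease $\sum_{j\in J}\xi_jL_j$, and a shift of a fraction $z$ of task $i$ into $J$ increases it by at least $zw_i(\xi)$. The total increase is $\sum_{j\in J}\xi_j(y^*-L_j(x))$. Every shift enters some final segment, so summing over the segments proves the inequality. Uniqueness follows by taking $x$ optimum and $\xi=\xi^*$. □

Write $p\vee q$ and $p\wedge q$ for the coordinatewise maximum and minimum.

**Lemma 2.** *Let $y\ge y^*$. If $a$ is the coordinatewise maximum of finitely many vectors, each with $\operatorname{gap}_y\le2m^2$, then $\operatorname{gap}_y(a)\le G$.*

**proof of Lemma 2:** We have $w_i(p\wedge q)=\min(w_i(p),w_i(q))$ and $w_i(p\vee q)\ge\max(w_i(p),w_i(q))$. Hence

$$
\operatorname{gap}_y(p\vee q)+\operatorname{gap}_y(p\wedge q)\le\operatorname{gap}_y(p)+\operatorname{gap}_y(q).
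$$

Gaps are nonnegative, and $a$ is the maximum of at most $m$ of the vectors. □

In the next lemma, $t_1,\dots,t_d$ are unknown positions, each in a known range $\{0,\dots,n_e\}$ with $n_e\le K$. A searcher proposes positions $u_1,\dots,u_d$ and may receive one of two replies:

- (a) an index $e$ with $t_e>u_e$;
- (b) the statement that $t_e<u_e$ for some unspecified $e$.

**Lemma 3.** *There is a searcher, using $O(dK)$ operations per proposal, for which any sequence of replies consistent with one vector $t$ has length at most $4d^2\ln(K+1)$.*

**proof of Lemma 3:** Give every position of every coordinate weight 1, and let $W_e$ be the current total weight in coordinate $e$. Propose the largest $u_e$ such that the positions below it carry at most $W_e/(4d)$. On reply (a), set the weights of the positions $\le u_e$ in that coordinate to zero. On reply (b), double the weights of the positions $<u_e$ in every coordinate.

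The quantity $\sum_e\ln(W_e/\text{weight of }t_e)$ is nonnegative and is initially at most $d\ln(K+1)$. Reply (a) lowers it by at least $1/(4d)$, by the maximality of $u_e$. Reply (b) lowers it by at least $\ln2-1/4>1/(4d)$. □

### 4.2 Grids, guesses and certificates

Let $\kappa$ be the least power of two with $\kappa\ge m^c$, where the constant $c$ is fixed in section 4.5. The notation $O^*(\cdot)$ hides a polynomial in $m$ whose degree does not depend on $c$.

Put $B=n/\kappa^2$, and let $\tau$ be the power of two in $[1/B,2/B)$. Let $c_0$ and $\delta$ be the constants of Lemma A2, and let $N$ be the largest power of two not exceeding

$$
\max\{n^\delta,\ B/2^{c_0m^3+1}\}.
$$

For $n\ge m^{C_1}$, with $C_1$ large in terms of $c$, we have

$$
\tau\le1/N,\quad \log(n/N)=O(m^3),\quad n/N=O(B),\quad \kappa^4\log_2 n\le 2N,\quad \kappa^2\le\sqrt n\le B. \tag{4.1}
$$

By Lemma A2, a program of the form considered there with $O^*(N)$ terms costs $O^*(B)$ operations.

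The *levels* are the powers of two in $[1/(2n),1/N]$. Their number is $\ell=O(m^3)$, and $\tau$ and $\tau/2$ are among them. Put $r=\lfloor N/(2m\ell)\rfloor\ge1$.

Draw $s_0=\lceil(n/r)\ln(10m^2n/r)\rceil=O^*(n/N)$ tasks uniformly and independently, and let $S$ be the set drawn. Consider the $m^2$ orders of the tasks, by $\mu_{ik}$ and by $\rho^i_{jk}$. Cut each order into runs of $r$ tasks and apply the union bound. With probability at least $9/10$ we obtain the following property, which we assume from now on.

**(S)** In each order, any $2r$ consecutive tasks include a member of $S$.

The sample defines two kinds of grid.

- For $j\ne k$, the sequence $\infty=\Gamma_{jk}(0)>\Gamma_{jk}(1)>\cdots$ consists of $\infty$ and the ratios $\rho^i_{jk}$, $i\in S$.
- For each $k$, the sequence $\beta_k(0)<\dots<\beta_k(n_k)$ consists of $\beta_{\min}=1/(8mnU)$, the numbers $z/\mu_{ik}$ with $z$ a level and $i\in S$, and $\beta_{\max}=4nUG$.

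Let $\operatorname{pos}_k(a)$ be the last position whose value in $\beta_k$ is at most $a_k$.

A *guess* is a price vector $g$. It assigns task $i$ to its first best processor $\sigma(i)$ at $g$. The task is *wrong* if $x^*_{i\sigma(i)}<1$. Put

$$
\hat w_i(p)=\min(w_i(p),1/N),\qquad \operatorname{Err}(p)=\sum_{i\text{ wrong}}\hat w_i(p).
$$

This function is nondecreasing in $p$, and $\operatorname{Err}(2p)\le2\operatorname{Err}(p)$.

A *certificate* is a triple $(y,a,\gamma)$ with two properties.

**(C1)** $y\ge y^*$, and $a$ is a maximum of vectors with $\operatorname{gap}_y\le2m^2$.

**(C2)** For all $j\ne k$, we have $\xi^*_j/\xi^*_k\le\gamma_{jk}$ and $\displaystyle\sum_{i:\ \rho^i_{jk}<\gamma_{jk}}x^*_{ij}w_i(a)\le3E$.

The values $y=2nU$, $a_k=\beta_{\min}$, $\gamma_{jk}=\infty$ form the *initial certificate*.

Let $v_{jk}$ be the largest member of $\Gamma_{jk}$ below $g_j/g_k$, or 0 if there is none. The guess is *admissible* for the certificate if $v_{jk}<\gamma_{jk}$ for all $j\ne k$.

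**Lemma 4.** *Let $g$ be admissible for $(y,a,\gamma)$.*

1. $\operatorname{Err}(a)\le4m^2E$.
2. *If no member of $\beta_k$ lies strictly between $a_k$ and $b_k$ for any $k$ with $a_k<b_k$, then $\operatorname{Err}(b)<\Lambda/2-E$.*

**proof of Lemma 4:** (1) The tasks split in $x^*$ contribute at most $m/N\le1$. Any other wrong task has $x^*_{ij}=1$ and $\sigma(i)=k$ for some $j\ne k$, and so $\rho^i_{jk}\le g_j/g_k$. For fixed $j,k$, those with $\rho^i_{jk}\le v_{jk}$ contribute at most $3E$ by (C2). The others number at most $2r\le N$ by (S), and they contribute at most 1. Summing over the pairs proves the bound.

(2) Call $i$ exceptional if $a_k<z/\mu_{ik}<b_k$ for some $k$ and some level $z$. By (S) there are at most $2rm\ell\le N$ such tasks, and they contribute at most 1 to $\operatorname{Err}(b)$.

Consider any other task. If $w_i(a)\ge1/N$, then $\hat w_i(b)\le\hat w_i(a)$. Otherwise let $k$ be best at $a$, and let $z$ be the least level above $w_i(a)$. Then $z/\mu_{ik}>a_k$, so $z/\mu_{ik}\ge b_k$ and

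$$
w_i(b)\le z\le2w_i(a)+1/n .
$$

Hence $\operatorname{Err}(b)\le2\operatorname{Err}(a)+2\le9m^2E<\Lambda/2-E$. □

### 4.3 The sampled model

Fix a guess and a vector $b>0$. We define the *model at $b$*.

A task is *active* if $w_i(b)\ge\tau$. For $j\ne k$, the *list* $(j,k)$ consists of the active tasks with $\sigma(i)=j$, in increasing order of $\rho^i_{jk}$. Its *head* is the shortest initial segment with $\sum\hat w_i(b)\ge\Lambda$, or the whole list if there is no such segment. A head has total truncated weight at most $\Lambda+1$, and therefore it has $O^*(B)$ tasks.

An active task that lies in no head is *frozen*. All other tasks are *free*. The ordering of the lists gives the following property.

**(H)** Suppose that a frozen task with $\sigma(i)=j$ has a best processor $k\ne j$ at $p$. Then the head $(j,k)$ has truncated weight at least $\Lambda$, and $j$ is best at $p$ for none of its tasks.

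Taking $p=\xi^*$, we get

$$
\operatorname{Err}(b)<\Lambda\ \Longrightarrow\ \text{no frozen task is wrong.} \tag{4.2}
$$

A head task with $w_i(b)\ge1/N$ is *exact*. There are $O^*(N)$ exact tasks. Frozen and exact tasks receive the multiplier $\theta_i=1$.

The remaining tasks are sampled. For a head task that is not exact, let $\bar w_i$ be $w_i(b)$ rounded up to a power of two. For every other task let $\bar w_i=\tau$. Then

$$
W=\sum_i\bar w_i\le n\tau+2m^2(\Lambda+1)=O^*(\kappa^2).
$$

Make $h=3m^6\lceil W\rceil^2\lceil\log_2(n+1)\rceil=O^*(N)$ independent draws with probabilities $\bar w_i/W$. A task that is neither frozen nor exact receives

$$
\theta_i=\frac{W}{h\bar w_i}\times(\text{number of draws of }i).
$$

A *range* is a set of tasks obtained by restricting each $\rho^i_{jk}$ to an interval. Single tasks are ranges.

**Lemma 5.** *With probability at least $1-n^{-2}$, for all $0<p\le b$ and all ranges $A$,*

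$$
\Big|\sum_{i\in A}(\theta_i-1)w_i(p)\Big|\le1/m^2 .
$$

**proof of Lemma 5:** Only tasks that are neither frozen nor exact contribute, and for these $w_i(p)\le\bar w_i$. Let $A_t$ be the set of such $i\in A$ with $\mu_{ij}p_j>t\bar w_i$ for all $j$. The sum equals

$$
\int_0^1\sum_{i\in A_t}(\theta_i-1)\bar w_i\,dt .
$$

As $A$, $p$ and $t$ vary, at most $(n+1)^{2m^2+m}$ sets $A_t$ occur. For a fixed set, $\sum\theta_i\bar w_i$ is $W/h$ times the number of draws that fall in it. By Hoeffding's inequality [4], it differs from its mean by more than $1/m^2$ with probability at most

$$
2\exp\big(-2h/(m^4W^2)\big)\le2(n+1)^{-6m^2}.
$$

The union bound finishes the proof. □

We assume this event for every model built. Define

$$
\tilde f(p)=\sum_{\text{free}}\theta_iw_i(p)+\sum_{\text{frozen}}\mu_{i\sigma(i)}p_{\sigma(i)},\qquad
D(p)=\sum_{\text{frozen}}\big(\mu_{i\sigma(i)}p_{\sigma(i)}-w_i(p)\big)\ge0 .
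$$

Then

$$
|\tilde f(p)-f(p)-D(p)|\le1\qquad(0<p\le b). \tag{4.3}
$$

If no frozen task is wrong, comparison with the loads of $x^*$ gives

$$
f(p)+D(p)\le y^*|p|\qquad(p>0). \tag{4.4}
$$

### 4.4 Two operations

Let

$$
\Pi=\{p:\ |p|=1,\ p_j\le2Up_k\text{ for all }j,k\}.
$$

Every processor has positive load in $x^*$, so $\xi^*/|\xi^*|\in\Pi$. Put $\|p\|_b=\max_kp_k/b_k$ and

$$
\varphi(p)=\max_{j\ne k}\ \sum_{i\text{ frozen},\ \sigma(i)=j}(\mu_{ij}p_j-\mu_{ik}p_k)^+ .
$$

Then $\varphi\le D\le m^2\varphi$.

**Operation 1** *Given a certificate $(y,a,\gamma)$ and a vector $b\ge a$, build the model at $b$ and compute*

$$
y'=\max_{p\in\Pi}\big(\tilde f(p)-\varphi(p)+\|p\|_b\big).
$$

*Rescale a maximizer $p$ so that $\|p\|_b=1$. If $\varphi(p)>2$, report failure. Otherwise return $(\min(y,y'),\,a\vee p)$.*

**Lemma 6.** *If Operation 1 fails, then $\operatorname{Err}(b)\ge\Lambda$. Otherwise the returned pair satisfies (C1), and $a\vee p\le b$ with equality in some coordinate.*

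**proof of Lemma 6:** Let $q=\xi^*/\|\xi^*\|_b$. By (4.3) and homogeneity,

$$
y^*|q|=f(q)\le\tilde f(q)-\varphi(q)+1\le y'|q|,
$$

so $y'\ge y^*$. The rescaled maximizer satisfies $y'|p|=\tilde f(p)-\varphi(p)+1$.

If $\operatorname{Err}(b)<\Lambda$, then (4.2)–(4.4) give

$$
\tilde f(p)\le y^*|p|+1\le\tilde f(p)-\varphi(p)+2,
$$

so the operation does not fail. Whenever $\varphi(p)\le2$, we have

$$
\operatorname{gap}_{y'}(p)\le D(p)-\varphi(p)+2\le2m^2 .
$$

Lowering $y$ lowers all gaps, so (C1) holds. The last assertion follows from $\|p\|_b=1$. □

The second operation supplies (C2). For a partition $x$ write $\tilde L_j(x)=\sum_i\theta_i\mu_{ij}x_{ij}$.

**Operation 2** *Given $(y,a)$ satisfying (C1), build the model at $2a$. Find $\xi$ minimizing $H(p)=y|p|-\tilde f(p)$ over $a\le p\le2a$. If $D(\xi)>0$, report failure.*

*Otherwise take a partition $x$ that follows $\sigma$ on the frozen tasks and fits $\xi$ on the free tasks, such that $s_j=y-\tilde L_j(x)$ satisfies*

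$$
s_j>0\Rightarrow\xi_j=a_j,\qquad s_j<0\Rightarrow\xi_j=2a_j. \tag{4.5}
$$

*Return $\gamma$, where $\gamma_{jk}$ is the least $v$ with*

$$
M_{jk}(v)=\sum_{i:\ \rho^i_{jk}\le v}\theta_ix_{ij}w_i(a)\ge E+2,
$$

*or $\infty$ if there is no such $v$.*

Conditions (4.5) are the optimality conditions for $\xi$. So such an $x$ exists, whether or not the operation fails. It need not be written out for frozen tasks or for tasks with $\theta_i=0$.

**Lemma 7.** *If Operation 2 fails, then $\operatorname{Err}(a)\ge\Lambda/2-E$. Otherwise $(y,a,\gamma)$ is a certificate.*

**proof of Lemma 7:** First suppose that either $D(\xi)=0$ or no frozen task is wrong. We show that

$$
\sum_i|x_{ij}-x^*_{ij}|\,w_i(a)\le E\qquad\text{for every }j. \tag{4.6}
$$

Put $A^+=\sum_ja_js_j^+$ and $A^-=\sum_ja_j(-s_j)^+$. We have $\tilde f(p)\le\sum_jp_j\tilde L_j(x)$, with equality at $\xi$. By Lemma 2, (4.3) and (4.5),

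$$
A^+-A^-\le H(a)\le G+1,\qquad A^+-2A^-=H(\xi)\ge-1 .
$$

The last inequality uses $f(\xi)+D(\xi)\le y^*|\xi|$, which holds under either supposition. It follows that $A^+\le2G+3$.

The tasks whose only best processor at $\xi$ is $j$ form a range, and at most $m-1$ tasks are tied. So Lemma 5 gives, for every range $A$ and every $p\le2a$,

$$
\Big|\sum_{i\in A}(\theta_i-1)x_{ij}w_i(p)\Big|\le1/m. \tag{4.7}
$$

In particular $\xi_j|L_j(x)-\tilde L_j(x)|\le1/m$, and hence

$$
\sum_j\xi_j(y^*-L_j(x))^+\le A^++1\le2G+4 .
$$

Lemma 1 applies under either supposition. Since $m(2G+4)\le E$ and $a\le\xi$, it gives (4.6).

Now suppose that the operation fails. If $\operatorname{Err}(2a)\ge\Lambda$, then $\operatorname{Err}(a)\ge\Lambda/2$. Otherwise no frozen task is wrong, and (4.6) holds. By (H), some head $(j,k)$ has $\sum\hat w_i(a)\ge\Lambda/2$, and $x_{ij}=0$ for all its tasks. Those of its tasks that are not wrong have $x^*_{ij}=1$, so they weigh at most $E$ in total. Thus $\operatorname{Err}(a)\ge\Lambda/2-E$.

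If the operation succeeds, (4.6) and (4.7) show that $M_{jk}(v)$ is within $E+1$ of $\sum_{\rho^i_{jk}\le v}x^*_{ij}w_i(a)$. For finite $\gamma_{jk}$, some task therefore has $x^*_{ij}>0$ and $\rho^i_{jk}\le\gamma_{jk}$. This gives $\xi^*_j/\xi^*_k\le\gamma_{jk}$. The sum in (C2) is at most $2E+3\le3E$. □

### 4.5 Proof of Theorem 2

Two searchers from Lemma 3 are used.

The *guess searcher* has one coordinate for each pair $j\ne k$. Its target $t_{jk}$ is the last position with $\xi^*_j/\xi^*_k\le\Gamma_{jk}(t_{jk})$. Given its proposal $u$, solve the system

$$
g_j\le\Gamma_{jk}(u_{jk})\,g_k,\qquad g>0,
$$

by the multiplicative Bellman–Ford method.

- If there is no solution, then $\xi^*$ violates one of the inequalities, and reply (b) is true.
- If the solution $g$ is not admissible, then for some pair $\xi^*_j/\xi^*_k\le\gamma_{jk}\le v_{jk}<\Gamma_{jk}(u_{jk})$, and reply (a) is true.

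So this searcher supplies admissible guesses. It receives $O^*(1)$ replies in the whole run.

The *box searcher* has one coordinate for each processor $k$, with the positions of $\beta_k$. Put $\Delta=\lceil s_0/\kappa\rceil$. The algorithm is as follows.

- **step0:** Take the initial certificate.
- **step1:** Reply to the guess searcher until its guess is admissible. If the guess is new, install it and restart the box searcher.
- **step2:** If some $a_k=\beta_{\max}$, go to step5. While the box proposal has $u_k<\operatorname{pos}_k(a)$ for some $k$, give reply (a). Then set $b_k=\beta_k(\min\{u_k+1,\ \operatorname{pos}_k(a)+\Delta,\ n_k\})$ for all $k$.
- **step3:** Apply Operation 1 with $b$, and then Operation 2 to its result. If either fails, keep the old certificate, give reply (b) to the box searcher, and go to step2.
- **step4:** Adopt the new certificate and go to step1.
- **step5:** Build the model at $2a$ and maximize $\tilde f$ over $\Pi$, obtaining $\xi$. Assign the frozen tasks by $\sigma$, and assign every untied free task to its best processor at $\xi$.

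**Correctness.** At step5 we have $y\ge y^*\ge1$, and so

$$
\beta_{\max}\le y|a|\le G+f(a)\le G+2nU\min_ka_k .
$$

Hence all $w_i(a)\ge1$, and every free task is exact. By Lemma 4, $\operatorname{Err}(2a)\le8m^2E<\Lambda$, so no frozen task is wrong. Therefore

$$
f(p)\le\tilde f(p)\le\sum_jp_jL_j(x^*)=y^*|p| .
$$

The maximum of $\tilde f$ over $\Pi$ is thus $y^*$, and equality at $\xi$ forces $x^*$ to fit $\xi$ on the free tasks. At most $m-1$ tasks are tied at $\xi$, and all the others are assigned as in $x^*$.

**Number of rounds.** A *round* is one execution of step3. Consider any finite part of the life of one guess. Let $a^\circ$ be the value of $a$ at the last execution of step2 in that part. The guess is admissible for the corresponding certificate. We claim that all replies to the box searcher are consistent with $t=\operatorname{pos}(a^\circ)$.

This is clear for replies (a), because $a$ never decreases. Before a reply (b), Lemmas 6 and 7 give $\operatorname{Err}(b)\ge\Lambda/2-E$. If $u\le t$ held, no member of $\beta_k$ would satisfy $a^\circ_k<\beta_k(\cdot)<b_k$ for any $k$. This would contradict Lemma 4(2), so the claim holds.

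By Lemma 3 the box searcher receives $O^*(1)$ replies per guess, and hence $O^*(1)$ in all. This also bounds the number of failed rounds.

After a successful round, $a_j=b_j$ for some $j$. There are three cases:

- $\operatorname{pos}_j(a)>u_j$, in which case a reply, a new guess or termination follows;
- $\operatorname{pos}_j(a)$ has grown by $\Delta$;
- $a_j=\beta_{\max}$.

Since $n_j\le\ell s_0+1$, there are $O^*(\kappa)$ rounds. For $C_1$ large, (S) and all the events of Lemma 5 therefore hold together with probability at least $1/2$.

**Storage.** Cut each of the $m^2$ orders at every $\lceil s_0/\kappa^2\rceil$-th member of $S$. This gives $O(\kappa^2)$ *blocks*, each with $O^*(B)$ tasks by (S). The block of a given entry is found in $O(\log\kappa)$ comparisons. The $m$ columns are distributed into their blocks once, at cost $O(mn\log\kappa)$.

The lists are stored as unsorted blocks. Each block of list $(j,k)$ carries its sums of $\mu_{ij}$ and of $\mu_{ik}$. Inserting or deleting an active task costs $O(m\log\kappa)$.

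We keep two copies of the lists, one for the models of Operation 1 and one for those of Operation 2 and step5. In a copy whose model is at $b$, each task has a counter of the processors $k$ with $\mu_{ik}b_k\ge\tau$. The task is active when the counter equals $m$. Changing one coordinate of $b$ costs $O^*(B)$, plus $O(1)$ for each threshold $\tau/\mu_{ik}$ passed, plus the resulting insertions and deletions.

**Cost of a round, apart from these updates.** The heads are found by reading blocks from the front and applying linear-time weighted selection. Their tasks are taken out of the lists for the duration of the operation. This and the sampling cost $O^*(B)$. The maximization in Operation 1 costs $O^*(B)$ by Lemma A3.

In Operation 2, Lemma A2 finds $\xi$. The test $D(\xi)>0$ needs only the first frozen task of each list. The fractions of the tied tasks are found from (4.5) by a linear program of size $m^{O(1)}$. Every frozen task has $w_i(a)\ge\tau/2$. So $\gamma_{jk}$ is found by weighted selection among the free tasks with $\theta_i>0$ and the first $O(E/\tau)$ frozen tasks of list $(j,k)$.

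A reply to either searcher also costs $O^*(B)$. All rounds together therefore cost $O^*(\kappa B)=O^*(n/\kappa)$. Step5 costs $O(mn)+O^*(B)$.

**Cost of moving the models.** Call a task *near* to $a$ if, for some $k$, one of $\tau/\mu_{ik}$ and $\tau/(2\mu_{ik})$ lies in the interval

$$
\big(a_k,\ \beta_k(\min\{\operatorname{pos}_k(a)+\Delta,\ n_k\})\big].
$$

For each $k$ and each of the two thresholds, these tasks form a run that contains at most $\Delta$ members of $S$. By (S), the number of near tasks is $O(m\Delta r)=O^*(n/\kappa)$.

The vector of either copy can decrease only after a reply or a new guess, which happens $O^*(1)$ times. A decrease passes only thresholds of tasks near to the $a$ of the preceding round. So in total $O(mn)+O^*(n/\kappa)$ thresholds are passed, and $O(n)+O^*(n/\kappa)$ tasks are inserted or deleted.

**Cost of installing a guess.** After the start, a new guess $g'$ replaces $g$ only after a successful round. Let $a$ be the vector before that round. By Lemma 4 and monotonicity, both guesses have $\operatorname{Err}(a)\le4m^2E$.

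A stored task whose assignment changes is wrong for at least one of the two guesses. There are $O(m^2E/\tau)=O^*(B)$ such tasks with $w_i(a)\ge\tau/2$, and every stored task with $w_i(a)<\tau/2$ is near to $a$. So $O^*(n/\kappa)$ stored tasks change.

These tasks lie in the initial segments $\rho^i_{jk}\le g'_j/g'_k$ of the lists. Apart from at most $m-1$ tasks tied at $g'$, those segments contain nothing else. All installations together therefore cost $O^*(n/\kappa)$.

The total cost is $O(mn\log\kappa)+O^*(n/\kappa)$. Choose $c$ larger than the degree hidden in the last term. That term is then $O(n)$, and $\log\kappa=O(\log m)$. □

### 4.6 Proof of Theorem 1

Multiply the data by the product of the denominators to make them integers. If $n<m^{C_1}$, find an optimum vertex of (2.1) by lexicographic optimization with Theorem B.

Otherwise perturb the data as in Lemma A1 and run the algorithm of Theorem 2. Fix the tasks that it assigns, and find an optimum vertex of the *original* problem (2.1) under this restriction. Only $m-1$ or fewer tasks remain, so this costs $O(n)+m^{O(1)}$. If the run was good, Lemma A1 shows that the result is an optimum vertex of (2.1).

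In both cases, check that the partition $x$ is even, and solve the system

$$
p_j/p_k\le\min\{\rho^i_{jk}:\ x_{ij}>0\},\qquad p>0,
$$

in $O(mn+m^3)$ operations. By Theorem A, both checks succeed exactly when $x$ is optimum. We then return $x$ and the point with $\alpha_j$ proportional to $1/p_j$. If a check fails, or if a run breaks down or exceeds its operation bound, we start again. The expected number of runs is at most 2.

It remains to bound the lengths of the numbers. Guesses are products of at most $m$ input ratios, each finite $\gamma_{jk}$ is an input ratio, and the multipliers have $O(\log n)$ bits. The program in Operation 1 is built from these data, the input and grid values. The program in Operation 2 uses in addition coordinates of solutions from Operation 1, but its only output is $\gamma$. So lengths do not compound from round to round, and they remain polynomial. □

## 5. Application of Theorems

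The loads may be prescribed in any proportion.

**Corollary 1.** *For positive rationals $\mu_{ij}$ and $d_1,\dots,d_m$, an $\vec\alpha$-simple partition with $L_1/d_1=\dots=L_m/d_m$ can be found in $O(mn\log m+m^C)$ expected operations.*

**proof:** Apply Theorem 1 to $\mu_{ij}/d_j$, and divide the $j$-th price by $d_j$. □

The rounding of Lenstra, Shmoys and Tardos [6] also applies. They showed that, at a vertex of the polytope of partitions with prescribed load bounds, the split tasks can be matched to distinct processors along positive entries. Our vertex has at most $m-1$ split tasks, so the matching costs $m^{O(1)}$. Within the bound of Theorem 1 we therefore obtain an $\vec\alpha$-simple schedule without split tasks in which processor $j$ has load at most $y^*+\max_i\mu_{ij}$.

## 6. Conclusion

The even division of the simplex, whose existence Numata proved, can be found exactly in $O(mn\log m+m^C)$ expected operations for all $m$ and all positive rational data. The result is theoretical. The constant $C$ inherits the large exponent of Theorem B, and we have not tried to reduce it. The factor $\log m$ comes from distributing entries into blocks. We do not know whether it can be removed, or whether the same bound can be achieved deterministically.

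## Appendix

The perturbation and the two solvers used in section 4 are treated here.

**Lemma A1.** *Let $\mu_{ij}\in\{1,\dots,U\}$ and $\varepsilon=(4nU)^{-2m^2}$. The instance*

$$
\mu'_{ij}=\mu_{ij}\big(1+\varepsilon\, i\,(n+1)^j\big)
$$

*is generic and has entries in $[1,2U]$. The original instance has an optimum whose support lies in the support of the perturbed optimum.*

**proof of Lemma A1:** Consider a nonzero integer polynomial whose coefficients have absolute sum less than $1/\varepsilon$. At $\varepsilon$ it has the sign of its lowest nonzero coefficient.

This applies to the differences in the definition of genericity. It also applies to all subdeterminants of the standard form of (2.1), including the objective and the right-hand side. Indeed, each of the $m$ load rows has coefficient sum at most $(3nU)^{m+2}$, and the other rows form a totally unimodular matrix.

If the two products along a cycle agree at $\varepsilon=0$, the linear coefficient of their difference is a positive multiple of $\sum_s(i_s-i_{s+1})(n+1)^{j_s}$. This is nonzero, because $0<|i_s-i_{s+1}|<n+1$ and the $j_s$ are distinct. Equal entries of a column are also separated by the linear term. So the instance is generic.

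Take a primal and dual feasible basis of the perturbed problem. Its dual prices are positive ([9], equation (4.5)), so no slack is basic. The basis therefore consists of $y$ and $n+m-1$ best pairs, and these pairs form a spanning tree.

The same basis is nonsingular at $\varepsilon=0$. For a left kernel vector $(\xi,\eta)$ satisfies $\eta_i=\mu_{ij}\xi_j$ on the tree, so all $\xi_j$ have the same sign, and it also satisfies $\sum_j\xi_j=0$.

By Cramer's rule, every basic variable and every reduced cost at $\varepsilon=0$ is either zero or has the sign it has at $\varepsilon$. So the basis remains optimum, and no new variable becomes positive. □

A *term* is a function $\min_{j\in J}\nu_jp_j$ with all $\nu_j>0$. Let $F$ be the minimum of $O^*(1)$ functions, each of which is a linear function plus a sum of terms. Points are compared by the lexicographic order of $V(p)=(F(p),p_1,\dots,p_m)$.

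**Lemma A2.** *Suppose that $F$ has $Z\ge1$ terms in all, and that a polytope in $\mathbb R^m_{>0}$ is given by $O^*(1)$ inequalities. There are absolute constants $c_0$ and $0<\delta\le1/2$ such that the best point of the polytope can be found in $O^*\big(\min\{Z^{1/(2\delta)},\,2^{c_0m^3}Z\}\big)$ operations.*

**proof of Lemma A2:** For the first bound, introduce a variable for each term and apply Theorem B $m+1$ times.

For the second bound we use induction on the number $k$ of variables. If $k=1$ or no term remains, the problem is a linear program of size $O^*(1)$.

Otherwise put $K=m^22^{m^2+1}$. For each pair of variables $p_j,p_l$, consider the thresholds $\nu_l/\nu_j$ of the terms. Choose at most $K$ of them so that each open interval they determine contains at most $Z/K$ thresholds. For every chosen value $v$, solve the problem on the slice $p_j=vp_l$, which has $k-1$ variables.

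By concavity, every point on the segment from a point $q$ to the optimum, other than $q$, is better than $q$. So the ratio $p_j/p_l$ of the optimum lies in one of the two closed intervals adjacent to the best nonempty slice. If all slices are empty, the whole polytope lies in one interval.

This leaves at most $2^{m^2}$ cells. In each cell, all but $m^2Z/K$ terms are linear, and we recurse on the cell. Only the tightest bounds on each ratio are kept. Up to the factor hidden in $O^*$,

$$
T_k(Z)\le m^2K\,T_{k-1}(Z)+2^{m^2}\,T_k\big(\lfloor Z/2^{m^2+1}\rfloor\big)+2^{O(m^2)}Z .
$$

Hence $T_k(Z)\le2^{O(km^2)}Z$. Every cut value is a product of at most $m$ ratios of coefficients, so the lengths stay polynomial. □

**Lemma A3.** *Given the blocks of section 4.5, the maximization in Operation 1 costs $O^*(B)$.*

**proof of Lemma A3:** It suffices to maximize $\tilde f(p)-\varphi(p)+p_l/b_l$ over $\Pi$ for each $l$.

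For a pair $(j,k)$, the grid $\Gamma_{jk}$ cuts the positive axis into intervals $I_1<I_2<\cdots$. For a frozen task with $\sigma(i)=j$, put $e_i(p)=\mu_{ij}p_j-\mu_{ik}p_k$. Summing over these tasks, define

$$
\varphi_{jkt}(p)=\sum_{\rho^i_{jk}\in I_1\cup\dots\cup I_{t-1}}e_i(p)+\sum_{\rho^i_{jk}\in I_t}e_i(p)^+ .
$$

Then $\varphi=\max_{j,k,t}\varphi_{jkt}$. For fixed $p,j,k$, the value $\varphi_{jkt}(p)$ is nondecreasing in $t$ up to the interval containing $p_j/p_k$, and nonincreasing afterwards.

By (S), $-\varphi_{jkt}$ is a linear function plus at most $N$ terms. It can be formed or evaluated in $O^*(B)$ operations from the block sums and one block.

Give every triple $(j,k,t)$ weight 1, and repeat the following.

1. For each pair choose $O(m)$ values of $t$, so that no run of unchosen values carries more than $1/(4m)$ of the weight of that pair.
2. Solve the problem with only the chosen triples by Lemma A2. It has $O^*(N)$ terms. Let $p$ be its best point, and let $\varphi^0$ be the largest chosen value $\varphi_{jkt}(p)$.
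3. Call a triple *violated* if $\varphi_{jkt}(p)>\varphi^0$. If there is none, stop, since $p$ is optimum. Otherwise double the weights of the violated triples.

For each pair, the violated triples form a run of unchosen values, and binary search finds this run. So an iteration costs $O^*(B)$ and multiplies the total weight by at most $1+1/(4m)$.

Let $V^*$ be the lexicographic optimum with all triples present. For each triple, the points of $\Pi$ whose value with that triple alone exceeds $V^*$ form a convex set. These sets have empty intersection. By Helly's theorem, some fixed $m$ or fewer of them already have empty intersection.

In an iteration that does not stop, the value of $p$ with the chosen triples exceeds $V^*$. So one of those fixed triples is violated and has its weight doubled. After $T$ such iterations,

$$
2^{T/m}\le m^2(s_0+1)\big(1+1/(4m)\big)^T .
$$

Therefore $T=O(m\log(ms_0))=O^*(1)$. □
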